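# Tight Generalization Bounds for Stable Algorithms under Negatively Associated Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets are often drawn by designs that discourage redundancy, and the property these designs usually share is negative association. We determine what uniform stability guarantees under this property alone. For a β-stable algorithm and expected sample size $n$, the generalization gap has second moment $O(\beta+1/n)$, and it is $O((\beta+1/n)\sqrt{n\ln(1/\delta)})$ with probability $1-\delta$. These are the classical rates of Bousquet and Elisseeff, obtained here without a bounded differences inequality.

Both rates can be improved substantially for independent data. We prove that neither can be improved under negative association: the first is optimal for $\beta\ge\sqrt{\ln n/n}$, and the second for $\delta\le 1/n$. In particular, a stable algorithm can overfit by a constant with probability of order β, although this probability is exponentially small in $1/\beta$ for independent data. The exponential decay returns when the sample size is fixed or the design is determinantal. For such designs we prove the sharper bound $O(\sqrt{(\beta+1/n)\ln(1/\delta)})$.

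## 1 Introduction

Many learning systems select their training data from a large pool. Sampling without replacement, pivotal sampling and determinantal point processes (DPPs) are used to spread the selected points over that pool (Brändén and Jonasson, 2012; Tremblay et al., 2019; Bardenet et al., 2024). These designs are *negatively associated* (NA) (Joag-Dev and Proschan, 1983). NA is often treated as no worse than independence, because the average of a fixed function still obeys Chernoff's bounds (Dubhashi and Ranjan, 1998). The loss of a trained model, however, is not a fixed function.

Uniform stability is a standard way to control the dependence of a model on its sample. For i.i.d. data, Bousquet and Elisseeff (2002) bounded the generalization gap by applying McDiarmid's inequality. Feldman and Vondrák (2018, 2019) and Bousquet et al. (2020) showed that this bound is far from optimal. The optimal i.i.d. rate was recently obtained by Nguyen-Cung and Nguyen (2026a,b).

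Much less is known under negative dependence. McDiarmid-type inequalities hold for strongly Rayleigh designs (Pemantle and Peres, 2014) and under negative regression (Garbe and Vondrák, 2018). Both papers raise the question, due to Mossel, of whether NA is enough. Their methods leave open even the case that matters most for learning:

**Does uniform stability guarantee generalization under every negatively associated design, and at what rate?**

The difficulty is that NA is not preserved by conditioning. Martingale proofs of McDiarmid's inequality condition on part of the sample, and the sharper i.i.d. arguments rely on resampling parts of it independently. Neither step is available here.

In this work, we replace conditioning by a comparison with an increasing function. We neither assume nor prove concentration for general Lipschitz functions. Our contributions are the following.

- *First*, we prove a second moment bound and a high-probability bound for every NA design. They allow arbitrary inclusion probabilities and do not depend on the size of the pool.
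- *Second*, we prove a sharper bound for fixed-size NA designs and for strongly Rayleigh designs, including DPPs. At a fixed confidence level it vanishes whenever $\beta\to0$ and $n\to\infty$. Lipschitz concentration requires $\beta=o(n^{-1/2})$.
- *Third*, we construct an NA design that attains both general bounds. Hence negative association can be much worse than independence for learning.

To our knowledge, these are the first stability bounds, upper or lower, for the full class of NA designs.

*Organization:* Section 2 gives the upper bounds, and Section 3 studies their tightness. Section 4 concludes. Complete proofs are in Appendices A and B, and related work is discussed in Appendix C.

**Table 1.** Bounds on the gap that hold with probability $1-\delta$, up to constants. Here $\gamma=\beta+1/n$ and $u=\ln(4/\delta)$.

| Result | Sampling | Bound | Optimal for this class |
|---|---|---|---|
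| Bousquet and Elisseeff (2002) | i.i.d. | $\gamma\sqrt{nu}$ | no |
| Feldman and Vondrák (2018) | i.i.d. | $\sqrt{\gamma u}$ | no |
| Nguyen-Cung and Nguyen (2026a,b) | i.i.d. | $\beta u+\sqrt{u/n}$ | yes |
| Pemantle and Peres (2014), applied to the gap | strongly Rayleigh | $\gamma\sqrt{nu}$ | no |
| **Theorem 1** | every NA design | $\gamma\sqrt{nu}$ | yes, for $\delta\le1/n$ |
| **Theorem 2** | fixed-size NA, or strongly Rayleigh | $\sqrt{\gamma u}$ | open |

## 2 Error bounds

This section presents two bounds. The first holds for all NA designs. The second is sharper and covers the designs most used in practice.

*Notations:* For $x\in\{0,1\}^N$, $|x|$ is its number of ones, $x_A$ is its restriction to $A\subseteq[N]=\{1,\dots,N\}$, and $\bar x$ is its complement. The unit vectors are $e_j$. Lipschitz constants refer to the Hamming distance $d$, and "increasing" means coordinatewise nondecreasing. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

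Consider a pool $z_1,\dots,z_N$. A *design* is the law of a random vector $X\in\{0,1\}^N$, which selects the training set $S=\{i:X_i=1\}$. It is NA if
$$\operatorname{Cov}(f(X_A),g(X_B))\le0$$
for all disjoint $A,B$ and all increasing $f,g$. Let $p_i=\mathbb E X_i$, and let $n=\sum_ip_i\ge1$ be the expected sample size. The data distribution $P$ gives mass $p_i/n$ to $z_i$.

An algorithm maps $x$ to a model $h_x$, whose loss at $z_i$ is $\ell_i(x)\in[0,1]$. The algorithm is *β-stable* if every $\ell_i$ is β-Lipschitz. For $h=h_X$, define
$$F(P,h)=\frac1n\sum_ip_i\ell_i(X),\qquad F(S,h)=\frac1{|S|}\sum_{i\in S}\ell_i(X),\qquad \mathrm{Gap}=F(P,h)-F(S,h),$$
with $F(S,h)=0$ if $S$ is empty. Throughout, $\gamma=\beta+1/n$.

### 2.1 General bound

**Theorem 1.** *Consider an NA design and a β-stable algorithm. Then*
$$\mathbb E\,\mathrm{Gap}^2\le36\gamma. \tag{1}$$
*Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
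$$|\mathrm{Gap}|\le92\,\gamma\sqrt{n\ln(4/\delta)}. \tag{2}$$

The theorem has three notable features.

- *No dependence parameter.* The bounds involve no mixing coefficient or dependency graph. They do not depend on $N$ or on $\min_ip_i$.
- *The usual rate for very stable algorithms.* If $\beta=O(1/n)$, then (2) has the same order as the sampling error of one fixed model.
- *A weaker assumption suffices.* The proof uses NA only when $A$ is a singleton. This condition is called weak negative regression (Qiu and Singla, 2022) or 1-negative association (Duppala et al., 2023).

**Remark 1.** It is enough that each $\ell_i$ be β-Lipschitz on the support of the design. It then extends to the cube as $\min\{1,\min_y[\ell_i(y)+\beta d(x,y)]\}$, where $y$ ranges over the support. This covers replace-one stability on sets of a fixed size. An i.i.d. sample from a finitely supported distribution is also a special case: take $n$ copies of the support and select one point from each.

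*Proof sketch for Theorem 1.* Up to a simple remainder, $n\,\mathrm{Gap}$ has the form $G=\sum_i(X_i-p_i)a_i(X)$. This function is not monotone, so NA does not apply to it directly. We proceed in three steps.

1. Add the same large constant to every $a_i$. This turns $G$ into an increasing function $W$, and $W-G$ is a multiple of $|X|-n$.
2. For suitable λ, the product of $e^{\lambda W}$ with each shifted $a_i$ is also increasing. NA then gives a differential inequality for $\mathbb Ee^{\lambda W}$.
3. Remove the multiple of $|X|-n$ by Chernoff's bound. ∎

### 2.2 Bound for fixed-size and determinantal designs

A design is *strongly Rayleigh* if its generating polynomial has no zero with all coordinates in the open upper half-plane. Such designs are NA, and they include all DPPs with Hermitian kernels (Borcea et al., 2009).

**Theorem 2.** *In the setting of Theorem 1, suppose that $|X|$ is constant or that the design is strongly Rayleigh. Then, with probability at least $1-\delta$,*
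$$|\mathrm{Gap}|\le24\sqrt{\gamma\ln(4/\delta)}. \tag{3}$$

**Comparison with the closest bounds.**

- *Strongly Rayleigh designs.* Applying the inequality of Pemantle and Peres (2014) to the gap gives the rate in (2). Bound (3) is smaller by a factor of order $\sqrt{1+n\beta}$. At $\beta=n^{-1/2}$ and fixed δ, it replaces a constant by $O(n^{-1/4})$.
- *Independent data.* By Remark 1, (3) contains the high-probability bound of Feldman and Vondrák (2018) for finitely supported distributions, up to a constant.

## 3 Tightness of the bounds

The i.i.d. theory suggests that (1) and (2) should be loose. The next theorem shows otherwise.

**Theorem 3.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ be an integer, $0<\beta\le1$, and $1\le D\le\min\{1/\beta,cn\}$. There exist an NA design on $2n$ points, with every $p_i=1/2$, and a deterministic β-stable algorithm such that*
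$$\Pr\Big(F(S,h)=0\ \text{ and }\ F(P,h)\ge\frac{\beta D}4\Big)\ \ge\ \frac cD\exp\Big(-C\frac{D^2}n-CD\sqrt{\frac{\ln n}n}\Big). \tag{4}$$

Below, suprema range over all NA designs of expected size $n$ and all β-stable algorithms. The symbol $\asymp$ hides absolute constants.

**Corollary 1.** *Let $n$ be a sufficiently large integer and $0<\beta\le1$.*

*(a) For every $0<\delta\le1/n$,*
$$\inf\big\{t:\ \sup\Pr(|\mathrm{Gap}|>t)\le\delta\big\}\ \asymp\ \min\big\{1,\ (\beta+1/n)\sqrt{n\ln(1/\delta)}\big\}.$$

*(b) If $\beta\ge\sqrt{\ln n/n}$, then*
$$\sup\mathbb E\,\mathrm{Gap}^2\ \asymp\ \sup\Pr(\mathrm{Gap}\ge1/4)\ \asymp\ \beta.$$

For i.i.d. data the second moment is $O(\beta^2+1/n)$ (Feldman and Vondrák, 2018). So part (b) separates NA from independence already in mean square. It also separates random from fixed sample sizes. In the same range of β, Theorem 2 bounds the probability of a gap of $1/4$ by $4e^{-\Omega(1/\beta)}$ for every fixed-size NA design.

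*Proof sketch for Theorem 3.* Let $R$ be a family of training sets at mutual distance at least $D$. A β-stable algorithm can overfit by order $\beta D$ on all of them, since it has $D$ steps in which to forget each one. Under independent sampling, $R$ has probability exponentially small in $D$. We must raise this probability while preserving NA exactly, including for very rare events.

1. We start from a hypergeometric design and prove a quantitative form of its negative association (Lemma 5).
2. We choose $R$ at random. After $O(D)$ random points are added, a random member of $R$ looks like a typical set. Monotone functions can therefore detect $R$ only through their boundaries (Lemma 6).
3. We move mass onto $R$. The negative covariance from Step 1 absorbs the boundary terms from Step 2. ∎

## 4 Conclusion and Discussion

Uniform stability implies generalization under every negatively associated design. At confidence $1-1/n$ or higher, the worst-case rate is that of Bousquet and Elisseeff. The later improvements for i.i.d. data thus rely on more than the sign of the dependence.

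The number of points that must change when one inclusion is reversed plays a central role. For fixed-size and determinantal designs, at most one other point changes, and overfitting is exponentially unlikely in $1/\gamma$. General NA designs control this number only on average, which leaves room for polynomial tails.

Some questions remain. We do not know whether (3) can be improved to the i.i.d. rate, even for DPPs. Corollary 1 does not determine every quantile with $\delta>1/n$, or the second moment for $\beta<\sqrt{\ln n/n}$. Finally, our hard design comes from a probabilistic construction. It shows the limits of NA as an assumption and does not indicate a failure of any sampler in current use.

## References

- R. Bardenet, S. Ghosh, H. Simon-Onfroy, and H.-S. Tran. Small coresets via negative dependence: DPPs, linear statistics, and concentration. *NeurIPS*, 2024.
- J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22, 2009.
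- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.
- O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- P. Brändén and J. Jonasson. Negative dependence in sampling. *Scand. J. Statist.*, 39, 2012.
- S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 138, 2007.
- S. Clémençon, P. Bertail, and G. Papa. Learning from survey training samples: rate bounds for Horvitz–Thompson risk minimizers. *ACML*, 2016.
- D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 1998.
- S. Duppala, G. Li, J. Luque, A. Srinivasan, and R. Valieva. Concentration of submodular functions and read-k families under negative dependence. arXiv:2309.05554, 2023.
- R. El-Yaniv and D. Pechyony. Stable transductive learning. *COLT*, 2006.
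- T. Feder and M. Mihail. Balanced matroids. *STOC*, 1992.
- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- K. Garbe and J. Vondrák. Concentration of Lipschitz functions of negatively dependent variables. arXiv:1804.10084, 2018.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.
- M. Mohri and A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR*, 11, 2010.
- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026b.
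- R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23, 2014.
- F. Qiu and S. Singla. Submodular dominance and applications. *APPROX*, 2022.
- W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.*, 6, 1978.
- J. Root and M. Kon. The topology of negatively associated distributions. *Probab. Math. Statist.*, 2024.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.
- N. Tremblay, S. Barthelmé, and P.-O. Amblard. Determinantal point processes for coresets. *JMLR*, 20, 2019.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.
- R. Zhang, X. Liu, Y. Wang, and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. *NeurIPS*, 2019.

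## A Proofs for main results

We use Chernoff's bound in the following form. If $Y$ is a sum of independent or NA variables in $[0,b]$ and $\mathbb EY=m$, then for $t>0$,
$$\Pr(|Y-m|\ge t)\le2\exp\Big(-\frac{t^2}{b(2m+t)}\Big). \tag{5}$$
See Dubhashi and Ranjan (1998) for the NA case.

### A.1 Upper bounds

Let $\chi(x)=\min\{1,(3-|x|/n)^+\}$. Fix a sign, the same for all $i$, and define
$$a_i=\pm\chi\ell_i,\qquad G(x)=\sum_i(x_i-p_i)a_i(x),\qquad T(x)=|x|-n,\qquad L=5n\gamma\ge5 .$$
Each $a_i$ is γ-Lipschitz, takes values in $[-1,1]$, and vanishes when $|x|\ge3n$. When $|x|<3n$, we have $\sum_i|x_i-p_i|\le4n$. Also, for $x_j=0$,
$$G(x+e_j)-G(x)=a_j(x+e_j)+\sum_i(x_i-p_i)\big(a_i(x+e_j)-a_i(x)\big).$$
Hence $|G|\le4n$, and $G$ is $L$-Lipschitz.

If $|X|\le2n$, then $\chi=1$ and $n\,\mathrm{Gap}=\mp G+T\,F(S,h)$. If $|X|>2n$, then $n|\mathrm{Gap}|\le n\le|T|$. In both cases,
$$n|\mathrm{Gap}|\le|G|+|T|. \tag{6}$$
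Put $u=\ln(4/\delta)>1$. If $u\le n$, then (5) gives
$$\Pr(|T|>2\sqrt{nu})\le2e^{-u}. \tag{7}$$

**Proof of Theorem 1.** The product $a_iG$ is $9n\gamma$-Lipschitz. So $\phi_i=a_iG+9n\gamma T$ is increasing, with increments at most $18n\gamma$. Apply Lemma 4 to each $\phi_i$ and sum over $i$:
$$\mathbb EG^2+9n\gamma\,\mathbb ET^2\le18n^2\gamma .$$
Since $9n\gamma\ge1$, this and (6) prove (1).

For (2), we may assume $n\ge4$ and $u\le n$, since otherwise its right side exceeds 1.

**Step 1: an increasing surrogate.** Define
$$W=G+2LT=\sum_i(x_i-p_i)(a_i+2L),\qquad \lambda=\frac{\sqrt{u/n}}{10L}.$$
Adding a point increases $W$ by an amount in $[L,3L]$. Moreover, $\lambda L\le1/10$ and $\lambda L^2=\gamma\sqrt{nu}/2\ge\gamma$.

Now let $\phi_i=(a_i+2L)e^{\lambda W}$. For $x'=x+e_j$,
$$\phi_i(x')-\phi_i(x)=(a_i(x')+2L)\big(e^{\lambda W(x')}-e^{\lambda W(x)}\big)+(a_i(x')-a_i(x))e^{\lambda W(x)}.$$
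Since $L\le a_i+2L\le3L$, it follows that
$$0\le(\lambda L^2-\gamma)e^{\lambda W(x)}\le\phi_i(x')-\phi_i(x)\le10\lambda L^2e^{\lambda W(x')}.$$

**Step 2: the moment generating function.** Let $M(t)=\mathbb Ee^{tW}$. Summing Lemma 4 over $i$ gives
$$M'(\lambda)\le10\lambda L^2\,\mathbb E\big[|X|e^{\lambda W}\big].$$
We have $|X|=n+(W-G)/(2L)\le2n+W/(2L)$. Therefore
$$(1-5\lambda L)M'(\lambda)\le20\lambda L^2nM(\lambda),$$
and so $M'(\lambda)\le40\lambda L^2nM(\lambda)$. The function $\ln M$ is convex and vanishes at 0. Hence
$$\ln M(\lambda)\le\lambda M'(\lambda)/M(\lambda)\le40\lambda^2L^2n=0.4u .$$

**Step 3: returning to the gap.** By Markov's inequality, $W\le1.4u/\lambda=14L\sqrt{nu}$ with probability at least $1-e^{-u}$. Apply this for both signs and use (7). With probability at least $1-4e^{-u}=1-\delta$,
$$|G|\le18L\sqrt{nu}\qquad\text{and}\qquad|T|\le2\sqrt{nu}.$$
Then (6) gives $|\mathrm{Gap}|\le90\gamma\sqrt{nu}+2\sqrt{u/n}\le92\gamma\sqrt{nu}$. ∎

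**Proof of Theorem 2.** Fix $i$ with $0<p_i<1$. We claim that the conditional laws given $X_i=1$ and given $X_i=0$ have a coupling $(Y,Z)$ in which $Z$ is obtained from $Y$ by removing $i$ and adding at most one point.

For strongly Rayleigh designs, this is the stochastic covering property (Pemantle and Peres, 2014, Proposition 2.2). For an NA design, the law of the other coordinates given $X_i=0$ stochastically dominates their law given $X_i=1$. By Strassen (1965), there is a coupling with $Y_j\le Z_j$ for all $j\ne i$. If the size is fixed, exactly one of these inequalities is strict. This proves the claim.

For $0\le t\le1/(2L)$, we obtain
$$a_i(Y)e^{tG(Y)}-a_i(Z)e^{tG(Z)}\le(2\gamma+e^{2tL}-1)e^{tG(Y)}\le(2\gamma+4tL)e^{tG(Y)}.$$
The left side vanishes if $|Y|\ge4n$, because then $|Z|\ge3n$. Its expectation, multiplied by $p_i(1-p_i)$, equals $\mathbb E[(X_i-p_i)a_ie^{tG}]$. Indices with $p_i\in\{0,1\}$ contribute nothing to $G$. So $M(t)=\mathbb Ee^{tG}$ satisfies
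$$M'(t)\le(2\gamma+4tL)\sum_i\mathbb E\big[X_i\mathbf 1\{|X|<4n\}e^{tG}\big]\le4n(2\gamma+4tL)M(t).$$
Integration gives $\ln M(t)\le8n\gamma t+40n^2\gamma t^2$.

We may assume $\gamma u\le1$, since otherwise (3) is trivial. Then $u\le n$, and $t=\sqrt{u/\gamma}/(10n)$ is at most $1/(2L)$. Markov's inequality gives
$$\Pr\big(G>8n\gamma+14n\sqrt{\gamma u}\big)\le e^{-u}.$$
Using both signs with (6) and (7), we conclude that, with probability at least $1-\delta$,
$$|\mathrm{Gap}|\le8\gamma+14\sqrt{\gamma u}+2\sqrt{u/n}\le24\sqrt{\gamma u}.\qquad∎$$

### A.2 Lower bounds

We first fix the notation shared with Appendix B. Let $N=2n$ and
$$w=\lceil20D\rceil,\qquad s=\sqrt{N\ln N},\qquad\theta=\tfrac14(eN/D)^{-D},\qquad K=4e^8\exp\frac{24w(s+w)}N .$$
We take $c$ small and $n_0$ large, so that $s+w\le N/16$ and $N/D\ge168^2e$.

Choose a uniformly random $N$-element subset of $[2N]$. Let ν be the law of its first $N$ inclusion indicators, and let $X_*$ be the indicator of the auxiliary point $*=N+1$. Thus
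$$\nu(x)=\binom N{|x|}\Big/\binom{2N}N,\qquad \nu_*(x):=\Pr(X_{[N]}=x,\ X_*=1)=\nu(x)\frac{N-|x|}N .$$
For a signed measure ρ, write $\rho(\psi)=\sum_x\rho(x)\psi(x)$. For $B\subseteq[N]$, define
$$\nabla_B\psi(x)=\sum_{j\in B:\,x_j=0}\big(\psi(x+e_j)-\psi(x)\big),\qquad\nabla=\nabla_{[N]},$$
$$\mathcal M=\big\{x:\big||x|-N/2\big|\le\sqrt N\big\},\qquad\mathcal M_B=\{x\in\mathcal M:|x_B|\le|B|/2+s\}.$$
Note that $\mathcal M_{[N]}=\mathcal M$. Chebyshev's inequality gives $|\mathcal M|\ge\frac342^N$.

**Proof of Theorem 3.** Take $R$, $\bar r$ and Δ from Lemma 6, and define
$$\mu=\nu+\eta\Delta,\qquad\eta=\frac1{1000Kw}.$$
The signed measure Δ has total mass zero. By Lemma 6(a,b), $\eta\bar r2^{-N}\le\nu(x)$ on $\mathcal M$. So μ is a probability measure, and
$$\mu(x)\ge\eta2^{-N}/\theta\qquad\text{for }x\in R. \tag{8}$$
Both ν and Δ are invariant under $x\mapsto\bar x$. Hence every inclusion probability is $1/2$.

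**Step 1: the algorithm.** Let the models be vectors in $[0,1]^N$, with the $i$-th entry as the loss at $z_i$. Define
$$\ell_i(x)=\beta\max_{y\in R}\,(1-y_i)\big(D-d(x,y)\big)^+ .$$
These functions are β-Lipschitz and take values in $[0,\beta D]\subseteq[0,1]$.

At an isolated point $x\in R$, we have $\ell_i(x)=\beta D(1-x_i)$. There $F(S,h)=0$ and $F(P,h)=\beta D(N-|x|)/N\ge\beta D/4$. By (8) and Lemma 6(a), the isolated points have probability at least $\eta/4$. Since $w\le21D$, this gives (4). It remains to prove that μ is NA.

**Step 2: reduction to events.** Every increasing function is a constant plus a nonnegative combination of indicators of increasing events. It therefore suffices to treat a partition $[N]=A\sqcup B$ with $|B|\ge N/2$, and increasing events $U,V$ that depend on $x_A,x_B$ respectively. Use the notation $f,g,\sigma_f,\sigma_g,\kappa$ of Lemma 5. Then
$$\operatorname{Cov}_\mu(f,g)=-\kappa+\eta\Delta(fg)-\eta^2\Delta(f)\Delta(g). \tag{9}$$
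The reflections $\tilde f(x)=-f(\bar x)$ and $\tilde g(x)=-g(\bar x)$ are also centered indicators of increasing events. They have the same values of $\sigma_f,\sigma_g,\kappa$.

**Step 3: bounding $\Delta(fg)$.** Write
$$fg=f^+g^+-f^+g^-+f^-g^--f^-g^+ .$$
The function $f^+g^+$ is increasing, and $\nabla(f^+g^+)\le|f|\nabla g+|g|\nabla f$. Apply Lemma 6(c) with the full coordinate set, and then Lemma 5:
$$\Delta(f^+g^+)\le64Kw\kappa+98K\kappa\le162Kw\kappa .$$

The function $\psi=-f^+g^-$ is increasing in the coordinates of $B$, and $\nabla_B\psi\le|f|\nabla g$. The same lemmas give
$$\Delta(\psi\mathbf 1_{\mathcal M_B})\le32Kw\kappa+98K\kappa .$$

On $\mathcal M\setminus\mathcal M_B$, we use $\Delta(x)\psi(x)\le2\cdot2^{-N}f^+(x)g^-(x)$. Points of this set satisfy $|x_A|\le|A|/2$ and $|x_B|>|B|/2+s$.

The average of $f^+$ over $\{|x_A|=a\}$ is nondecreasing in $a$. Under ν, the vector $X_A$ is uniform given its size, and that size is symmetric about $|A|/2$. Hence this average is at most $2\nu(f^+)=2\sigma_f$ when $a\le|A|/2$. Likewise, the average of $g^-$ over $\{|x_B|=b\}$ is at most $2\sigma_g$ when $b\ge|B|/2$.

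Under the uniform measure on the cube, $x_A$ and $x_B$ are independent. By Hoeffding's inequality, the event $|x_B|>|B|/2+s$ has probability at most $N^{-2}$ under that measure. Thus Lemma 5(c) gives
$$\Delta(\psi\mathbf 1_{\mathcal M\setminus\mathcal M_B})\le8\sigma_f\sigma_gN^{-2}\le96\kappa .$$
Altogether, $\Delta(-f^+g^-)\le226Kw\kappa$.

Applying these two estimates to $\tilde f,\tilde g$ bounds $\Delta(f^-g^-)$ and $\Delta(-f^-g^+)$. Therefore
$$\Delta(fg)\le776Kw\kappa. \tag{10}$$

**Step 4: bounding $\Delta(f)\Delta(g)$.** We have $\nu(|f|)=2\sigma_f$, $\nu(|g|)=2\sigma_g$, and $|f|\ge\sigma_f$ pointwise. Lemmas 5 and 6(c) give
$$\Delta(f)\le32Kw\sigma_f+4KN^{-2}\sigma_f\le33Kw\sigma_f,$$
$$\sigma_f\Delta(g)\le\frac{16Kw}N\nu_*(|f|\nabla g)+\frac{4K}{N^2}\sigma_f\sigma_g\le80Kw\kappa .$$
The same bounds hold for $-\Delta(f)=\Delta(\tilde f)$ and $-\Delta(g)=\Delta(\tilde g)$. Hence $|\Delta(f)\Delta(g)|\le2640(Kw)^2\kappa$.

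Substituting this and (10) into (9) yields
$$\operatorname{Cov}_\mu(f,g)\le\kappa(-1+0.776+0.003)\le0 .$$
So μ is NA. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 1, Markov's inequality and $|\mathrm{Gap}|\le1$. For the lower bounds in (b), take $D=1/\beta$ in Theorem 3. The exponent in (4) is then bounded by a constant.

For (a), let $v=\ln(1/\delta)\ge\ln n$. First, select one point uniformly and independently from each of $n$ pairs. This design is NA. Let the algorithm output a fixed model with losses 0 and 1 on the two points of each pair. Then $nF(S,h)$ is binomial with parameters $n$ and $1/2$.

By Stirling's formula, each integer $k$ with $|k-n/2|\le n/4$ has probability at least $c'n^{-1/2}e^{-C'(k-n/2)^2/n}$, for absolute constants $c',C'$. Since $v\ge\ln n$, the infimum in (a) is at least a constant times $\min\{1,\sqrt{v/n}\}$. This settles the case $v\ge n$.

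If $v<n$, apply Theorem 3 with $D=\min\{1/\beta,c_1\sqrt{nv}\}$, where $c_1$ is a small absolute constant. For large $n$, the probability in (4) is at least
$$c(nv)^{-1/2}e^{-v/4}>e^{-v}=\delta .$$
So the infimum is also at least $\frac14\min\{1,c_1\beta\sqrt{nv}\}$. The two lower bounds together prove (a). ∎

## B Supporting lemmas

### B.1 A covariance inequality

**Lemma 4.** *For an NA design, an index $i$ and an increasing function φ,*
$$\mathbb E[(X_i-p_i)\phi(X)]\le\mathbb E\big[X_i\big(\phi(X)-\phi(X^{i\to0})\big)\big],$$
*where $X^{i\to0}$ is $X$ with coordinate $i$ set to zero.*

*Proof.* NA gives $\mathbb E[(X_i-p_i)\phi(X^{i\to0})]\le0$. The difference $\phi(X)-\phi(X^{i\to0})$ is nonnegative, and $X_i-p_i\le X_i$. ∎

### B.2 Quantitative negative association

The next proof adapts the choice of a coordinate with positive influence from Feder and Mihail (1992).

**Lemma 5.** *Let $U,V$ be increasing events that depend on disjoint sets $A,B\subseteq[N]$. Put*
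$$f=\mathbf 1_U-\nu(U),\quad g=\mathbf 1_V-\nu(V),\quad\sigma_f=\nu(f^2),\quad\sigma_g=\nu(g^2),\quad\kappa=-\nu(fg).$$
*Then $\kappa\ge0$, and:*

*(a) $\nu_*(|f|\nabla g)\le2N\kappa$ and $\nu_*(|g|\nabla f)\le2N\kappa$;*

*(b) $\sigma_g/(6N)\le\nu_*(\nabla g)\le2N\sigma_g$, and likewise for $f$;*

*(c) $\sigma_f\sigma_g\le12N^2\kappa$ and $\nu(|fg|)\le49N^2\kappa$.*

*Proof.* We work with all $2N$ indicators. Note that $\nu(f^+)=\nu(f^-)=\sigma_f$ and $|f|\ge\sigma_f$, and likewise for $g$.

(a) Reveal the coordinates of $A$ one at a time, in an order chosen below. Consider one step, and condition all expectations on the past. The $l\le2N$ unrevealed coordinates are uniform with a fixed number $k$ of ones. Put $q=k/l$. Since $l>N$, we have $0<q<1$.

For an unrevealed $j$, the law of the other coordinates given $X_j=0$ is obtained from their law given $X_j=1$ by switching a uniformly random unrevealed zero to one. So $\operatorname{Cov}(f,X_j)\le0$ for $j\notin A$. The covariances of $f$ with all unrevealed coordinates sum to zero. Hence some unrevealed $i\in A$ satisfies
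$$d_f:=\mathbb E[f\mid X_i=1]-\mathbb E[f\mid X_i=0]\ge0 .$$
Reveal this coordinate next. The same switching argument gives
$$d_g:=\mathbb E[g\mid X_i=0]-\mathbb E[g\mid X_i=1]=\frac{\mathbb E[\nabla g\mid X_i=1]}{l-k}\ge0 .$$
The Doob martingales of $f$ and $g$ have increments $(X_i-q)d_f$ and $-(X_i-q)d_g$. Their conditional covariance is $-q(1-q)d_fd_g$.

The function $\nabla g$ depends only on $X_B$. Exchanging $i$ and $*$ therefore gives
$$\begin{aligned}\mathbb E\big[|X_i-q|X_*\nabla g\big]&=(1-q)\,\mathbb E[X_iX_*\nabla g]+q\,\mathbb E[X_i(1-X_*)\nabla g]\\&\le\mathbb E[X_i\nabla g]=lq(1-q)d_g .\end{aligned}$$
Multiply by $d_f$, remove the conditioning, and sum over the steps. The increments of $f$ sum to $f$, so the left sides sum to at least $\nu_*(|f|\nabla g)$. The expectations of $q(1-q)d_fd_g$ sum to κ, by orthogonality of martingale increments. This proves $\kappa\ge0$ and the first inequality. The second follows by symmetry.

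(b) Let $X^{(j)}$ be $X$ with coordinates $j$ and $*$ exchanged, and put $I_j=\mathbb E|g(X)-g(X^{(j)})|$. Then $I_j=0$ for $j\notin B$. By exchangeability,
$$\sum_jI_j=2\nu_*(\nabla g).$$
Since $I_j\le2\nu(|g|)=4\sigma_g$, the upper bound follows.

Every permutation π of $[2N]$ is a product of at most $6N$ transpositions involving $*$, and each of them preserves the law of $X$. Thus
$$\mathbb E|g(X)-g(\pi X)|\le6N\max_jI_j\le12N\nu_*(\nabla g).$$
For a uniformly random π, the vector $\pi X$ is an independent copy of $X$. The left side then averages to $2\sigma_g$, which gives the lower bound.

(c) Parts (a) and (b) give $\sigma_f\sigma_g\le6N\nu_*(|f|\nabla g)\le12N^2\kappa$. Since $\kappa\ge0$, both $\nu(f^+g^+)$ and $\nu(f^-g^-)$ are at most $\sigma_f\sigma_g$. The identity $|fg|=2f^+g^++2f^-g^--fg$ then yields
$$\nu(|fg|)\le4\sigma_f\sigma_g+\kappa\le49N^2\kappa.\qquad∎$$

### B.3 A sparse family of training sets

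Call $x\in R$ *isolated* if no other point of $R$ lies at distance less than $D$ from it.

**Lemma 6.** *There is a set $R\subseteq\mathcal M$, closed under complementation, with the following properties. Let $r=\mathbf 1_R/\theta$, let $\bar r$ be its average on $\mathcal M$, and let $\Delta=2^{-N}(r-\bar r)\mathbf 1_{\mathcal M}$.*

*(a) $\bar r\le2$, and $R$ has at least $\theta2^N/4$ isolated points.*

*(b) $2^{-N}\le K\nu(x)$ for all $x\in\mathcal M$.*

*(c) If $|B|\ge N/2$ and $\psi:\{0,1\}^N\to\mathbb R$ is increasing in the coordinates of $B$, then*
$$\Delta(\psi\mathbf 1_{\mathcal M_B})\le\frac{16Kw}N\,\nu_*(\nabla_B\psi)+\frac{2K}{N^2}\,\nu(|\psi|).$$

*Proof.* **Step 1: adding random points.** Fix $B$ with $|B|\ge N/2$. Starting from $x\in\mathcal M_B$, repeatedly switch a uniformly random zero in $B$ to one. During $w$ steps, the number of zeros in $B$ stays at least $|B|/2-s-w\ge N/8$.

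Let $Q_t(x,y)$ be the transition probability after $t$ steps, and let $m_t(y)=\sum_{x\in\mathcal M_B}Q_t(x,y)$. Then
$$Q_w(x,y)\le\tau:=(8w/N)^w .$$
Suppose that $0\le t\le w$ and $m_t(y)>0$. Then $b=|y_B|-t\le|B|/2+s$, so
$$m_t(y)\le\frac{\binom{b+t}t}{\binom{|B|-b}t}\le\Big(\frac{|B|/2+s+w}{|B|/2-s-w}\Big)^w\le e^{16w(s+w)/N}.$$
Also, $j=\big||y|-N/2\big|\le\sqrt N+w\le N/16$. Vandermonde's identity gives $\binom{2N}N\le2^N\binom N{N/2}$. Therefore
$$2^N\nu_*(y)\ge\frac14\,\frac{\binom N{N/2+j}}{\binom N{N/2}}\ge\frac14\Big(1-\frac{2j}N\Big)^j\ge\frac14e^{-4j^2/N}\ge\frac14e^{-8-8w^2/N}.$$
Combining the last two displays, we obtain
$$2^{-N}\max\{1,m_t(y)\}\le K\nu_*(y)\qquad\text{whenever }m_t(y)>0. \tag{11}$$
The case $B=[N]$ and $t=0$ proves (b).

**Step 2: choosing $R$.** Include each pair $\{x,\bar x\}\subseteq\mathcal M$ independently with probability θ. Our parameters satisfy $N/(8w)\ge N/(168D)\ge\sqrt{eN/D}$. Since $(eN/D)^D\ge eN$, it follows that
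$$\theta/\tau\ge\tfrac14(eN/D)^{9D}\ge N^9 .$$

Consider any weights $k:\mathcal M\to[0,\tau]$, with sum $m$. The quantity $\sum_xk(x)r(x)$ has mean $m$ and is a sum of independent variables in $[0,2N^{-9}]$. By (5),
$$\Big|\sum_xk(x)r(x)-m\Big|\le N^{-2}\max\{1,m\} \tag{12}$$
fails with probability at most $2e^{-N^5/6}$.

Apply this to $k(x)=\mathbf 1_{\mathcal M_B}(x)Q_w(x,y)$ for all $B$ and $y$. Apply it also to the constant weights $1/|\mathcal M|$, which are admissible because $1/\tau\le e^{N/8}\le|\mathcal M|$. There are at most $4^N+1$ choices, so (12) holds for all of them with probability greater than $1/2$. On this event, $|\bar r-1|\le N^{-2}$ and
$$\Big|\sum_{x\in\mathcal M_B}(r(x)-\bar r)Q_w(x,y)\Big|\le2N^{-2}\max\{1,m_w(y)\}. \tag{13}$$

A Hamming ball of radius $D$ has at most $(eN/D)^D=1/(4\theta)$ points, and it does not contain the complement of its center. So the expected number of non-isolated points of $R$ is at most $\theta|\mathcal M|/4$. With probability at least $1/2$, their number is at most $\theta|\mathcal M|/2$.

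Fix $R$ for which both events hold. It has at least $(\frac12-N^{-2})\theta|\mathcal M|\ge\theta2^N/4$ isolated points. This proves (a).

**Step 3: monotone functions.** Write $Q_w\psi(x)=\sum_yQ_w(x,y)\psi(y)$. Since $Q_w\psi\ge\psi$ and $r\ge0$,
$$\Delta(\psi\mathbf 1_{\mathcal M_B})\le2^{-N}\sum_{x\in\mathcal M_B}(r(x)-\bar r)\,Q_w\psi(x)+2^{-N}\bar r\sum_{x\in\mathcal M_B}\big(Q_w\psi(x)-\psi(x)\big).$$
Only points $y$ with $m_w(y)>0$ contribute to the first term. By (11), (13) and $\nu_*\le\nu$, that term is at most $2KN^{-2}\nu(|\psi|)$.

Telescoping over the $w$ steps, the second term equals
$$2^{-N}\bar r\sum_{t=0}^{w-1}\ \sum_{y:\,m_t(y)>0}m_t(y)\,\frac{\nabla_B\psi(y)}{|B|-|y_B|}.$$
Each denominator is at least $N/8$, and $\bar r\le2$. By (11), this term is at most $16Kw\,\nu_*(\nabla_B\psi)/N$. This proves (c). ∎

## C Related work

**Uniform stability.** Second moment bounds that are linear in a stability parameter go back to Rogers and Wagner (1978). Bousquet and Elisseeff (2002) gave the i.i.d. counterparts of (1) and (2). Feldman and Vondrák (2018) improved both. The high-probability rate was then refined by Feldman and Vondrák (2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026a,b). Theorem 3 shows that these improvements do not extend to all NA designs.

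**Stability with dependent data.** Existing bounds cover uniform sampling without replacement (El-Yaniv and Pechyony, 2006), mixing sequences (Mohri and Rostamizadeh, 2010), and dependency graphs (Zhang et al., 2019). An NA design need not be exchangeable or have a useful time order, and its dependency graph may be complete.

**Learning from sampling designs.** Clémençon et al. (2016) analyze weighted risk minimization on survey samples. Tremblay et al. (2019) and Bardenet et al. (2024) give coreset guarantees for DPPs. These results control a whole class of models and depend on its complexity. Our bounds depend on the stability of the algorithm instead.

**Concentration under negative dependence.** Pemantle and Peres (2014) and Garbe and Vondrák (2018) treat all Lipschitz functions, under assumptions that survive conditioning. Qiu and Singla (2022) and Duppala et al. (2023) use the same weak assumption as Theorem 1, but study submodular functions. The generalization gap need not be monotone or submodular.

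**Proof techniques.** Deriving a differential inequality for a moment generating function from a coupling, as in Theorem 2, follows the approach of Chatterjee (2007). Lemma 5 quantifies the argument of Feder and Mihail (1992), and Step 2 of Lemma 6 is a soft covering argument in the style of Wyner (1975). Root and Kon (2024) showed that the set of NA distributions has nonempty interior in total variation. Theorem 3 needs a quantitative perturbation result, in which polynomially large mass can be moved onto an exponentially sparse family of samples.
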